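# Optimal Worst-Case Coverage for Hierarchical Attention Propagation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ontologies arrange concepts in directed acyclic graphs (DAGs). Hierarchical Attention Propagation (HAP) embeds such a graph by one bottom-up and one top-down round of softmax attention, so that every concept gives positive weight to every other. However, a positive weight can be arbitrarily small. In this paper, we determine the largest weight that a single HAP model can guarantee between all pairs of concepts, in all ontologies over an $n$-concept vocabulary. We allow any embedding dimension, any scoring functions, and edges that skip levels. The answer is $\exp(-(1+o(1))\pi\sqrt{n/3})$ when each concept has at most two children, and $n^{-(1+o(1))\sqrt{n/2}}$ without this restriction. We obtain the sharp constant in the exponent for every fan-out in between. On trees, the answer is $\Theta(1/n)$. Part of the loss comes from scoring each child separately: a rule that compares siblings guarantees $e^{-\sqrt{2n}-1}/n$ at any fan-out.

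**KEYWORDS:** attention mechanism, ontology embedding, over-squashing, lower bounds

## 1 INTRODUCTION

Ontologies let a learning system share information among related concepts. Gram [9] does this by averaging each concept with its ancestors. Hierarchical Attention Propagation (HAP), proposed by Zhang, King, Avidan and Chen [19], averages first from the leaves to the root and then back down. Every final embedding is therefore a weighted mean over the **entire ontology**. Its authors also prove that one embedding determines the whole DAG, provided that all updates are injective.

Both properties are qualitative, and neither says how much one concept contributes to another. For example, uniform attention on a path of $n$ nodes gives the leaf a weight of $2^{-(n-1)}$ at the root. On trees this is easily repaired by weighting each child by the size of its subtree. On a DAG, two difficulties appear. Firstly, a node fixes its weights without knowing its ancestors. Secondly, each child is scored without reference to its siblings, whose descendants may overlap with its own.

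In this paper, we measure the cost of these difficulties. We call the smallest weight that a model assigns to any pair of concepts, in any ontology, its **coverage**. We find the optimal coverage of HAP up to a factor $1+o(1)$ in the exponent, at every fan-out. An explicit weighting rule attains it, and no choice of dimension or scoring network does better. We then show that comparing siblings strictly improves the exponent. Table 1 lists the results.

**Table 1: Optimal $\ln(1/\text{coverage})$ over $n$ concepts. The function $A$ is defined in (3).**

| Attention | Ontologies | $\ln(1/\text{coverage})$ |
|---|---|---|
| HAP | trees | $\ln n+O(1)$ |
| HAP | DAGs, fan-out 2 | $(1+o(1))\,\pi\sqrt{n/3}$ |
| HAP | DAGs, fan-out $\Delta\ge2$ | $(2+o(1))\sqrt{nA(\min\{\Delta-1,\sqrt n\})}$ |
| HAP | all DAGs | $(1+o(1))\sqrt{n/2}\,\ln n$ |
| HAP | layered DAGs, fixed fan-out $\ge2$ | $\Theta(\sqrt n)$ |
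| best local rule | DAGs, any fan-out $\ge2$ | between $(\ln2-o(1))\sqrt{2n}$ and $(1+o(1))\sqrt{2n}$ |

Throughout, one model must serve all ontologies over the vocabulary. This is also the setting in which recovering the ontology from an embedding is nontrivial. Our hard ontologies are deep, and our lower bounds do not constrain a model fitted to one shallow hierarchy.

## 2 PRELIMINARIES

### 2.1 Notations

An *ontology* $G$ is a DAG on a subset of $\{1,\dots,n\}$ with a root $\rho$ from which every node is reachable. We write $C(v)$ and $P(v)$ for the children and parents of $v$, excluding $v$ itself. The set $D(v)$ consists of $v$ and its descendants, and $G_v$ is the ontology induced on $D(v)$. The *fan-out* is $\max_v|C(v)|$.

Edges may skip levels. We call $G$ *layered* if none does, that is, if all paths from the root to any given node have the same length.

A *shape* is an unlabeled ontology. A *random labeling* of a shape is a uniformly random injection of its nodes into $\{1,\dots,n\}$.

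### 2.2 HAP and its coverage

A *HAP model* consists of basic embeddings $\mathbf e_1,\dots,\mathbf e_n\in\mathbb R^d$ and two scoring functions $f^\uparrow,f^\downarrow$. The bottom-up round processes children before parents:

$$\mathbf h_v=\alpha_{vv}\mathbf e_v+\sum_{c\in C(v)}\alpha_{vc}\mathbf h_c. \tag{1}$$

The weights are the softmax of the scores $f^\uparrow(\mathbf e_v,\mathbf e_v)$ and $f^\uparrow(\mathbf e_v,\mathbf h_c)$. The top-down round sets $\mathbf g_\rho=\mathbf h_\rho$ and

$$\mathbf g_v=\beta_{vv}\mathbf h_v+\sum_{u\in P(v)}\beta_{vu}\mathbf g_u, \tag{2}$$

using the softmax of $f^\downarrow(\mathbf h_v,\mathbf h_v)$ and $f^\downarrow(\mathbf h_v,\mathbf g_u)$. In [19], these updates are described level by level, and the scoring functions are tanh networks with one hidden layer. We allow arbitrary scoring functions.

Expanding the recursions gives $\mathbf h_v=\sum_tp_v(t)\mathbf e_t$ and $\mathbf g_v=\sum_tq_v(t)\mathbf e_t$. Formally, the probability vectors $p_v$ and $q_v$ obey (1) and (2) with the same weights, and with $\mathbf e_v$ replaced by the point mass at $v$. We call their entries *shares*.

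The *coverage* of a model at fan-out $\Delta$ is the minimum of $q_v(t)$ over all ontologies of fan-out at most $\Delta$ and all their nodes $v,t$. Let $\mu(n,\Delta)$ be the supremum of the coverage over all HAP models of all dimensions.

More generally, a *local rule* takes the weights in (1) to be any probability vector determined by $G_v$. The bottom-up round of every HAP model is a local rule.

Our constants are expressed through the dilogarithm:

$$A(N)=\int_0^\infty\ln(1+Ne^{-x})\,dx=-\mathrm{Li}_2(-N),\qquad A(1)=\frac{\pi^2}{12}. \tag{3}$$

Substituting $y=\ln N-x$ and using $\ln(1+e^y)=\max\{y,0\}+\ln(1+e^{-|y|})$ gives

$$\frac{\pi^2}{12}\le A(N)-\frac12\ln^2N\le\frac{\pi^2}{6}\qquad(N\ge1). \tag{4}$$

## 3 METHODOLOGY

We propose two bottom-up rules. Both are followed by the same top-down rule, which gives unnormalized weight $n$ to each parent and $1$ to the node itself. A path has fewer than $n$ edges, so

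$$q_v(t)\ge\Big(\frac n{n+1}\Big)^np_\rho(t)\ge\frac{p_\rho(t)}e. \tag{5}$$

**Size-weighted attention.** The first rule scores each child separately. Given a positive function $w$ on ontologies, set

$$\alpha_{vv}=\frac{1/n}{Z_v},\qquad\alpha_{vc}=\frac{w(G_c)}{Z_v},\qquad Z_v=\frac1n+\sum_{c\in C(v)}w(G_c). \tag{6}$$

For fan-out $\Delta\ge2$, let $N_*=\min\{\Delta-1,\sqrt n\}$ and take

$$w(G_v)=b(v)\,e^{\theta|D(v)|},\qquad\theta=\sqrt{A(N_*)/n}. \tag{7}$$

If $\Delta-1\le\sqrt n$, we set $b(v)=1$. Otherwise we set

$$b(v)=1+\frac1{\sqrt n}\sum_{u\in D(v)\setminus\{v\}}b(u). \tag{8}$$

This correction makes any fan-out behave like fan-out $\sqrt n$.

**Sibling-aware attention.** The second rule considers the children together. At a node $v$, let $O_v=\{v\}$. For every other $t\in D(v)$, let $O_t$ be the set of children $c$ with $t\in D(c)$. Choose a probability vector $\alpha$ on $\{v\}\cup C(v)$ that maximizes

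$$\sum_{t\in D(v)}\ln\alpha(O_t). \tag{9}$$

This is the Nash product rule of social choice [6, 8], with descendants as voters. It is a local rule, but not a HAP model.

## 4 THEORETICAL ANALYSIS

In this section, we prove that size-weighted attention is asymptotically optimal for HAP, and that sibling-aware attention surpasses it. We begin with an example showing that no local rule has inverse-polynomial coverage.

**Proposition 1.** *For every local rule, there is a layered ontology with a leaf $t$ such that $p_\rho(t)\le8\cdot2^{-\sqrt{2n}}$. Each of its nodes has at most two children and at most two parents.*

*Proof.* Let $k$ be the largest integer with $k(k+1)/2\le n$, so that $k-1>\sqrt{2n}-3$. Take the triangular shape with nodes $(a,b)$, where $a,b\ge0$ and $a+b\le k-1$. Each node with $a+b<k-1$ has children $(a+1,b)$ and $(a,b+1)$. Label the shape randomly.

The shape below an internal node has a reflection that exchanges its two children. Their weights thus have the same distribution. The product of these weights is at most $1/4$, so each satisfies $\mathbb E[-\ln\alpha]\ge\ln2$.

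There is only one path from the root to $t=(k-1,0)$, and it has $k-1$ edges. Hence $\mathbb E[-\ln p_\rho(t)]\ge(k-1)\ln2$, and some labeling gives the claim. □

Next, we show that HAP can implement any rule of the form (6), although its scoring functions see only embeddings. We use the following interpolation theorem [15, Theorem 5.1]: a network with one hidden layer of $k$ units and a continuous non-polynomial activation can take arbitrary prescribed values at any $k$ distinct points.

**Lemma 2.** *Let $w$ be any positive function on ontologies, and let $p^w$ denote the shares given by (6). There is a HAP model with $d=1$ and one-hidden-layer tanh scoring networks such that $q_v(t)\ge p^w_\rho(t)/(2e)$ for all ontologies and all their nodes $v,t$.*

*Proof.* There are finitely many ontologies, and the shares $p^w_\rho(t)$ are positive and continuous in $w$. Perturb $w$ so that none of them falls by more than a factor of 2. Choose this perturbation and the scalars $\mathbf e_i$ so that all the numbers $w(H)$ and $\mathbf e_i$ are algebraically independent over $\mathbb Q$.

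Let $\mathbf h(H)$ be the root embedding that (6) computes for an ontology $H$ with root $r$. Regard it as a rational function of these numbers. Setting every $w$-variable to zero leaves $\mathbf e_r$, which identifies $r$. The coefficient of $\mathbf e_r$ is
$$\frac{1}{1+n\sum_{c\in C(r)}w(H_c)},$$
which identifies all the $H_c$, and hence $H$. Distinct ontologies therefore give distinct rational functions. By algebraic independence, they give distinct values $\mathbf h(H)$.

We may thus prescribe $f^\uparrow(\mathbf e_i,\mathbf e_i)=-\ln n$ and $f^\uparrow(\mathbf e_i,\mathbf h(H))=\ln w(H)$ for $i\notin H$, without conflict. These scores implement (6).

Now compute the $\mathbf g_u$ by the top-down rule of Section 3. If $u\in P(v)$, then $q_u(\rho)>0=p_v(\rho)$. All shares lie in the field generated by the $w(H)$, over which the $\mathbf e_i$ are linearly independent. Hence $\mathbf g_u\ne\mathbf h_v$. The top-down rule is therefore implemented by $f^\downarrow(x,x)=0$ and $f^\downarrow(x,y)=\ln n$ for $x\ne y$.

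Both functions are evaluated at only finitely many points, so tanh networks interpolate them. Finally, apply (5). □

The lemma is an existence statement, and its networks may be very wide. On trees, the choice $w(G_v)=|D(v)|/n$ makes $p^w_\rho$ uniform. The optimal coverage on trees thus lies between $1/(2en)$ and $1/n$. For DAGs, we obtain the following guarantee.

**Theorem 3.** *For $2\le\Delta\le n$, there is a HAP model whose coverage at fan-out $\Delta$ is at least*

$$\frac1{15n^2}\exp\Big(-2\sqrt{nA(N_*)}-\eta\Big),$$

*where $\eta=0$ if $\Delta-1\le\sqrt n$, and $\eta=\sqrt n$ otherwise.*

*Proof.* Use the weights (7), and abbreviate $w(G_v)$ to $w_v$. For every child $c$ of $v$, we have $1\le w_c\le w_v$.

We also have $b(v)\le e^\eta$. Indeed, in case (8), list the nodes with descendants first. By induction, the $k$-th node has $b\le(1+1/\sqrt n)^{k-1}$.

Fix a node $t$. Whenever $t\in D(v)$, let $x(v)$ count the nodes $u\in D(v)$ with $t\in D(u)$. If a child $c$ of $v$ does not reach $t$, then $D(c)$ contains none of these nodes, so $|D(c)|\le|D(v)|-x(v)$. Consequently, for $v\ne t$,

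$$\sum_{c\in C(v):\ t\notin D(c)}w_c\le N_*e^{-\theta x(v)}w_v. \tag{10}$$

When $b=1$, this holds because the sum has at most $\Delta-1$ terms. In case (8), it holds because $\sum_{c\in C(v)}b(c)\le\sqrt n\,b(v)$.

Let $\Pi_x=\prod_{k=1}^x(1+1/n+N_*e^{-\theta k})$. We prove by induction on $x(v)$ that

$$w_v\,p_v(t)\ge\frac1{n^2\,\Pi_{x(v)}}. \tag{11}$$

For $v=t$, this follows from $Z_t\le nw_t$. Otherwise, suppose that $r\ge1$ children of $v$ reach $t$. Each of them has $x(c)\le x(v)-1$, so

$$Z_v\,p_v(t)=\sum_{c\in C(v)}w_c\,p_c(t)\ge\frac r{n^2\,\Pi_{x(v)-1}}.$$

By (10),
$$Z_v\le w_v\big(r+1/n+N_*e^{-\theta x(v)}\big)\le rw_v\big(1+1/n+N_*e^{-\theta x(v)}\big).$$
Dividing proves (11).

Comparing a decreasing sum with its integral gives

$$\ln\Pi_n\le1+\sum_{k\ge1}\ln(1+N_*e^{-\theta k})\le1+\frac{A(N_*)}\theta.$$

Also, $\ln w_\rho\le\theta n+\eta$ and $\theta n+A(N_*)/\theta=2\sqrt{nA(N_*)}$. Apply (11) at the root and then Lemma 2, noting that $2e^2<15$. □

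For $\Delta=2$, the product $\prod_k(1+e^{-\theta k})$ is the generating function for partitions into distinct parts. This explains why the Hardy–Ramanujan exponent $\pi\sqrt{n/3}$ [12] appears.

We now show that no scoring function does better. The idea is to make a growing chain compete repeatedly with the same $N$ nodes. If the chain's score rises slowly, its leaf loses attention at many steps. If the score rises quickly, we duplicate the top of the chain and use the copies as stronger competitors. Repeating this produces a node whose score overwhelms the earlier chains. The next lemma adds these two losses on one path.

**Lemma 4.** *Fix a HAP model. For a shape $H$ with fewer than $n$ nodes, let $\sigma(H)=\mathbb E f^\uparrow(\mathbf e_i,\mathbf h)$, where $\mathbf h$ is the bottom-up root embedding of a random labeling of $H$, and $i$ is a uniformly random unused label. Put $R=\max\sigma-\min\sigma$.*

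*Let $N,m\ge1$ be integers with $n':=n-3m-3N-4>0$. There are a number $0\le\lambda\le R/n'$ and a shape with at most $n$ nodes, fan-out at most $N+1$, and distinct leaves $z,t$ such that:*

1. *The only parent of $z$ is the root.*
2. *There is exactly one path from the root to $t$, and it has $m+2$ edges.*
3. *Under a random labeling,*

$$\mathbb E[-\ln p_\rho(t)]\ge\lambda n'+\sum_{r=1}^{m-1}\ln\big(1+Ne^{-\lambda(r+N)}\big). \tag{12}$$

*Proof.* **Averaging over labels.** Consider an edge $v\to c$ in a randomly labeled shape. The labels on $\{v\}\cup D(c)$ form a uniformly random injection, and $\mathbf h_c$ depends only on $G_c$. Hence the score $s_c=f^\uparrow(\mathbf e_v,\mathbf h_c)$ has mean $\sigma(c)$, by which we denote the value of $\sigma$ on the shape below $c$.

For any set $S$ of other children of $v$, we have $-\ln\alpha_{vc}\ge\ln(1+\sum_{c'\in S}e^{s_{c'}-s_c})$. The right side is convex in the scores, so Jensen's inequality gives

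$$\mathbb E[-\ln\alpha_{vc}]\ge\ln\Big(1+\sum_{c'\in S}e^{\sigma(c')-\sigma(c)}\Big). \tag{13}$$

**Building the competitors.** A *ladder of length $r$ over a set $B$* consists of new nodes $a_0,\dots,a_r$. The node $a_0$ is a leaf. For $k\ge1$, the children of $a_k$ are $a_{k-1}$ and all nodes of $B$.

We grow an unlabeled DAG in stages. At stage $j$ it has $n_j$ nodes, including a set $B_j$ of $N$ nodes that all have the same children. These nodes share one value $\sigma_j$ of $\sigma$. Initially $B_0$ consists of $N$ leaves, and $n_0=N$.

While $n_j<n-2m-N-4$, proceed as follows. Let $\sigma_{j,r}$ be the value of $\sigma$ at the top of a ladder of length $r$ over $B_j$, and put

$$\lambda_j=\max_{1\le r\le m}\frac{\sigma_{j,r}-\sigma_j}{r+N}. \tag{14}$$

For a maximizing $r$, add a ladder of length $r$ over $B_j$. Add $N-1$ further nodes with the same children as its top node. These nodes and the top node form $B_{j+1}$. Then

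$$n_{j+1}-n_j=r+N,\qquad\sigma_{j+1}-\sigma_j=\lambda_j(n_{j+1}-n_j).$$

The process stops at some $J\ge1$ with $n-2m-N-4\le n_J\le n-m-4$. From now on, let $j<J$ be an index minimizing $\lambda_j$. Summing over the stages gives

$$\sigma_J-\sigma_0\ge\lambda_j(n_J-N). \tag{15}$$

Set $\lambda=\max\{\lambda_j,0\}$. Since $n_J-N\ge n'$, we have $\lambda\le R/n'$.

**Placing the leaves.** Add a fresh ladder $a_0,\dots,a_m$ over $B_j$, and let $t=a_0$. Add a node $u$ whose children are $a_m$ and one node of $B_J$. Add a root $\rho$ whose children are $u$ and a new leaf $z$. Delete the nodes that $\rho$ does not reach. At most $n_J+m+4\le n$ nodes remain. The only path from the root to $t$ is

$$\rho\to u\to a_m\to\cdots\to a_0.$$

This proves the first two properties, and shows that $-\ln p_\rho(t)$ is the sum of $-\ln\alpha$ along this path.

For $1\le r\le m-1$, (13) and (14) show that the edge $a_{r+1}\to a_r$ contributes at least $\ln(1+Ne^{-\lambda(r+N)})$ in expectation.

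Since $a_0$ is a leaf, $\sigma(a_0)=\sigma_0$. By (13), the edge $a_1\to a_0$ contributes at least $\sigma_j-\sigma_0$, and the edge $u\to a_m$ contributes at least $\sigma_J-\sigma_{j,m}$. By (14) and (15), these two edges together contribute at least

$$(\sigma_J-\sigma_0)-(\sigma_{j,m}-\sigma_j)\ge\lambda_j(n_J-m-2N).$$

Every edge contributes a nonnegative amount, and $n_J-m-2N\ge n'$. So these two edges contribute at least $\lambda n'$, whatever the sign of $\lambda_j$. This proves (12). □

With Lemma 4, we can match Theorem 3.

**Theorem 5.** *As $n\to\infty$, uniformly over $2\le\Delta\le n$,*

$$\ln\frac1{\mu(n,\Delta)}=(2+o(1))\sqrt{n\,A(\min\{\Delta-1,\sqrt n\})}.$$

*Moreover, for every HAP model, some ontology of fan-out at most $\Delta$ has two **leaves** $z,t$ with $q_z(t)\le\exp(-(2-o(1))\sqrt{nA(N_*)})$. The $o(1)$ term does not depend on the model.*

*Proof.* The term $\eta$ in Theorem 3 is $o(\sqrt{nA(N_*)})$, because it is nonzero only when $A(N_*)\ge\frac18\ln^2n$. It therefore suffices to prove the statement about leaves.

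Let $N=\min\{\Delta-1,\lfloor\sqrt n/\ln n\rfloor\}$ and $A=A(N)$. If $N\ne N_*$, both numbers have logarithm $(\frac12+o(1))\ln n$. Thus (4) gives $A=(1+o(1))A(N_*)$ in all cases.

Put $\kappa_0=\frac12\sqrt{A/n}$ and $m=\lceil2\ln n/\kappa_0\rceil$. Then $m=O(\sqrt n\ln n)$, so $n'=(1-o(1))n$. Apply Lemma 4, and let $\kappa=\max\{\lambda,\kappa_0\}$. The sum in (12) is at least

$$\int_{N+1}^{N+m}\ln(1+Ne^{-\kappa x})\,dx\ \ge\ \frac A\kappa-(N+1)\ln(1+N)-\frac{Ne^{-\kappa m}}\kappa.$$

The last term is at most $N/(n^2\kappa_0)=o(1)$. The middle term is $o(\sqrt{nA})$, since $N=o(\sqrt n)$ and $\ln(1+N)=O(\sqrt A)$ by (4). Hence

$$\mathbb E[-\ln p_\rho(t)]\ge\lambda n'+\frac A\kappa-o(\sqrt{nA}).$$

If $\lambda\ge\kappa_0$, the first two terms sum to at least $2\sqrt{n'A}$. Otherwise, the second term alone equals $2\sqrt{nA}$. In both cases, some labeling has $p_\rho(t)\le\exp(-(2-o(1))\sqrt{nA})$.

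Finally, $z$ is a leaf whose only parent is the root, so $q_z(t)=\beta_{z\rho}\,p_\rho(t)\le p_\rho(t)$. □

The values $A(1)=\pi^2/12$ and $A(\sqrt n)=(\frac18+o(1))\ln^2n$ give the two cases stated in the abstract. The construction in Lemma 4 uses edges that skip levels. For layered ontologies of fixed fan-out, Proposition 1 and Theorem 3 give optimal coverage $\exp(-\Theta(\sqrt n))$.

A concept can also affect an embedding by changing the attention weights, which shares do not record. The same construction controls this effect when the scores are not too steep. Norms below are Euclidean and operator norms.

**Theorem 6.** *Let $n$ be sufficiently large and $1\le L\le\sqrt n/13$. Suppose that all $\|\mathbf e_i\|\le1$, and that both scoring functions are differentiable with $\|\nabla_yf(x,y)\|\le L$ whenever $\|x\|,\|y\|\le1$. Then some ontology of fan-out at most $32L$ has leaves $z,t$ with*

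$$\Big\|\frac{\partial\mathbf g_z}{\partial\mathbf e_t}\Big\|\le\exp\Big(-\frac n{20L}\Big).$$

*Proof.* All embeddings stay in the unit ball. Each $\sigma(H)$ is therefore within $L$ of $\frac1n\sum_if^\uparrow(\mathbf e_i,0)$, so $R\le2L$.

Apply Lemma 4 with $N=\lceil30L\rceil\le31L$ and $m=\lfloor n/(20L)\rfloor$. For large $n$ we have $n'\ge n/2$. Thus $\lambda\le4L/n$, and
$$\lambda(m+N)\le\tfrac15+124L^2/n\le1.$$
By (12), some labeling has $p_\rho(t)\le(e/(30L))^{m-1}$.

In the bottom-up round, only nodes on the path to $t$ depend on $\mathbf e_t$. On an edge $v\to c$ of this path,

$$\frac{\partial\mathbf h_v}{\partial\mathbf h_c}=\alpha_{vc}\Big(I+(\mathbf h_c-\mathbf h_v)\,\nabla_yf^\uparrow(\mathbf e_v,\mathbf h_c)^\top\Big),$$

which has norm at most $(1+2L)\alpha_{vc}\le3L\alpha_{vc}$. Likewise, $\|\partial\mathbf g_z/\partial\mathbf h_\rho\|\le3L$. The chain rule gives

$$\Big\|\frac{\partial\mathbf g_z}{\partial\mathbf e_t}\Big\|\le(3L)^{m+3}p_\rho(t)\le(3L)^4(e/10)^{m-1}.$$

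Since $\ln(10/e)>1.3$ and $n/(20L)\ge0.65\sqrt n$, the claim follows for large $n$. □

Lemma 4 relies on each child being scored separately. Our last result shows that removing this restriction helps at every fan-out.

**Theorem 7.** *Sibling-aware attention has coverage at least $e^{-\sqrt{2n}-1}/n$ at every fan-out.*

*Proof.* At a maximizer of (9), every $\alpha(O_u)$ is positive. Moving $\alpha$ toward the point mass at any $o\in\{v\}\cup C(v)$ cannot increase the objective. Differentiating in this direction gives

$$\sum_{u:\ o\in O_u}\frac1{\alpha(O_u)}\le|D(v)|.$$

Taking $o=v$ shows that $\alpha_{vv}\ge1/n$. Taking $o=c$ for a child $c$ shows that

$$\sum_{u\in D(c)}\Big(\frac1{\alpha(O_u)}-1\Big)\le|D(v)|-|D(c)|, \tag{16}$$

where every summand is nonnegative.

Fix $t$. For each proper ancestor $v$ of $t$, we have $p_v(t)\ge\alpha(O_t)\min_{c\in O_t}p_c(t)$. Following minimizing children from the root gives a path $\rho=v_\ell,\dots,v_0=t$. Put $y_k=|D(v_k)|-|D(v_{k-1})|$, so that $\sum_ky_k\le n$.

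Consider the update at $v_k$. Each of the $k$ nodes $u\in\{v_0,\dots,v_{k-1}\}$ lies in $D(v_{k-1})$ and satisfies $O_u\subseteq O_t$. Hence (16) gives $1/\alpha(O_t)\le1+y_k/k$, and

$$-\ln p_\rho(t)\le\ln n+\sum_{k=1}^\ell\ln(1+y_k/k).$$

Let $M=\sqrt{2n}$. Define $\psi(x)=x-1-\ln x$ for $0<x\le1$, and $\psi(x)=0$ for $x>1$. For all $y\ge0$,

$$\ln(1+y/k)\le y/M+\psi(k/M).$$

For $k\le M$, this is the inequality $\ln s\le s-1$ at $s=(k+y)/M$. For $k>M$, it follows from $\ln(1+y/k)\le y/k$.

The function $\psi$ is nonincreasing and has integral $1/2$. Therefore $\sum_k\ln(1+y_k/k)\le n/M+M/2=\sqrt{2n}$. Finally, apply (5). □

Since $\sqrt2<\pi/\sqrt3$, for large $n$ this rule has better coverage on all ontologies than any HAP model has at fan-out two. At unrestricted fan-out, it reduces the exponent by a factor of at least $(\frac12-o(1))\ln n$. By Proposition 1, its leading constant is within a factor $1/\ln2$ of the best possible for a local rule.

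## 5 RELATED WORK

The expressiveness of HAP [19] and related DAG networks [16] has been studied through injectivity. Work on general graph neural networks bounds the width or message size needed to separate graphs [1, 5]. Gokhale et al. [11] bound the dimension of freely chosen embeddings that represent reachability in a DAG. These results concern what an embedding can distinguish, and do not bound the weight that attention gives to each concept.

Our shares are the attention rollout of Abnar and Zuidema [2], applied to HAP. Vanishing influence between nodes is known as over-squashing [4], and Topping et al. [17] measure it by Jacobians, as we do in Theorem 6. Barbero et al. [7] bound such Jacobians in causal Transformers by sums of attention products along paths, with the attention coefficients held fixed.

The closest work is that of Vitvitskyi et al. [18], whose minimax fidelity tracks the least-represented input at the sink of a feedforward graph. They fix uniform averaging and search for a good graph. We let the graph be adversarial and optimize over all attention functions. To our knowledge, neither the order nor the constant of the resulting exponent was known.

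Softmax over separate scores is Luce's choice model [14], whose sensitivity to duplicated alternatives was pointed out by Debreu [10]. Ahmmed and Tuhin [3] study this dilution in a single softmax readout. Lemma 4 uses the same duplication idea, but must also defeat scores that adapt as the graph grows.

Grids with unique paths, as in Proposition 1, are a familiar device in reachability lower bounds [13]. The Nash product rule and its first-order condition are standard in fair mixing [6, 8]. Our contribution in Theorem 7 is to bound the loss when this rule is composed through a DAG.

## 6 CONCLUSION

In this paper, we have determined how evenly one HAP model can spread attention over all ontologies on $n$ concepts, when edges may skip levels. At fan-out $\Delta\ge2$, the optimal coverage is $\exp(-(2+o(1))\sqrt{nA(\min\{\Delta-1,\sqrt n\})})$. One-dimensional embeddings attain it, so extra dimensions cannot improve the leading exponent, whereas comparing siblings does. The sharp constants for layered ontologies and for general local rules remain open.
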